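\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}{D_{\rm kl}}
\newcommand{\Mkl}{\mathfrak{M}^{\rm kl}_n}
\newcommand{\Msm}{\mathfrak{M}^{\rm sm}_n}
\newcommand{\wh}{\widehat}
\newcommand{\T}{\mathsf{T}}

\title{Smooth Privacy and Sharp Edges:\\ Information and Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth differential privacy allows a channel to react to a change in the data only in proportion to the distance the data move. For mean estimation it is known to give the same rates as ordinary differential privacy. We show that for support estimation it is polynomially more expensive, at every fixed privacy level. The minimax rate for the endpoint of a uniform distribution falls from $n^{-1}$ to $n^{-2/3}$. We explain this by a new information quantity. For every location family whose density has bounded variation and has a compact interval as its support, this quantity gives the exact asymptotic risk under the Kullback--Leibler form of smooth privacy, and the risk within a factor of two under the pure form. In higher dimensions the rate for convex supports falls from $n^{-2/(d+1)}$ to $n^{-2/(d+2)}$, and the rate for H\"older boundaries acquires an elbow at smoothness two.
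\end{abstract}

\section{Introduction}

This paper concerns the statistical price of a strengthening of differential privacy~\cite{DMNS}. In their comparison of privacy definitions, Barber and Duchi~\cite{BD} consider \emph{smooth} differential privacy, under which moving an observation a short distance can change the likelihood of an output only by a correspondingly small factor. They show that it has the same minimax rates for mean estimation as ordinary differential privacy, so that in this problem the stronger guarantee is free. They also study the endpoint of a uniform distribution, for which they prove a lower bound of order $1/(n\alpha)$ under total variation privacy at level $\alpha$.

We put these two parts of their paper together and ask: \emph{is smoothness still free when the parameter is the edge of a distribution?} It is not. Ordinary differential privacy attains the rate $1/(n\alpha)$, but under smooth privacy the minimax error is of order $(n^2\alpha)^{-1/3}$. A short calculation suggests why. One can undo a change of size $h$ in the endpoint by compressing the outermost layer of the sample, of thickness $\ell$. The privacy loss from this motion is about $n\alpha h\ell$, and the motion leaves a change in density with Kullback--Leibler divergence about $nh^2/\ell$. Both can be made small when $h\ll(n^2\alpha)^{-1/3}$.

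Our goal is to turn this calculation into an efficiency theory. For a location family with noise variable $\xi$, the quantity that replaces the Fisher information of the sample is
\[
  J_n(\alpha)=\sup_{\psi}
  \frac{(\E\psi'(\xi))^2}{\Var\psi(\xi)/n+\Lip(\psi)^2/(n\alpha)^2}.
\]
It is finite even when the Fisher information is infinite, and under a mild condition $1/J_n$ is the asymptotic minimax risk. The constant is exact under the Kullback--Leibler form of smooth privacy. Under the pure form we determine it only within a factor of $2$, and within $2^{1/3}$ for densities with jumps.

The definition itself is an instance of the metric privacy of Chatzikokolakis et al.~\cite{CABP}, and Liang and Yi~\cite{LY} give a concentrated version. Most of the minimax theory of central privacy uses the Hamming metric instead. In that setting privacy is asymptotically free in regular models~\cite{Smith}, and rates are known for many parametric and nonparametric problems~\cite{CWZ,MSU,LGG}. The analysis of private tests by Canonne et al.~\cite{CKMSU} splits the difference between two distributions into a part hidden by privacy and a part hidden by sampling, an idea that we borrow. Outside privacy, the closest work is on Wasserstein Cram\'er--Rao inequalities~\cite{LZ,GJS}, which bound an estimator's sensitivity to small motions of the data; Garc\'ia Trillos, Jaffe and Sen~\cite{GJS} discuss the high sensitivity of the sample maximum in the uniform model. Chakraborty, Luo and Barber~\cite{CLB} study minimax risk under constraints on sensitivity to replacing an observation. We know of no earlier derivation of the smooth-privacy rates or constants given here.

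Section~\ref{sec:defs} contains the definitions. Section~\ref{sec:lower} gives the information inequality, evaluates $J_n$, and gives lower bounds for the classical set estimation problems of~\cite{KT,MT}. Section~\ref{sec:upper} constructs matching estimators and compares the rates in Table~\ref{tab}. Section~\ref{sec:summary} lists open questions. The longer proofs are in the appendices.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\B(r)$ for the centered ball of radius $r$, $|K|$ for volume, $W_1$ for the Wasserstein distance, and $\Phi$ for the standard normal distribution function. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. In the parametric results $\alpha$ is fixed and $n\to\infty$. In the results on sets, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the dimension and the smoothness.

\section{Smooth definitions of privacy}\label{sec:defs}

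\subsection{Pure and divergence-based forms}

Observations lie in a compact convex set $\X\subset\R^d$, and a channel $Q$ is a Markov kernel from $\X^n$ to an output space. For samples $x,x'\in\X^n$, let $\rho(x,x')=\sum_{i=1}^n\|x_i-x_i'\|$.

\begin{definition}\label{def:sm}
A channel is \emph{$\alpha$-smoothly differentially private} if $Q(A\mid x)\le e^{\alpha\rho(x,x')}Q(A\mid x')$ for all samples $x,x'$ and events $A$.
\end{definition}

Barber and Duchi~\cite[Definition~2]{BD} use the normalized metric $\min\{\|x_i-x_i'\|,r\}/r$. Their condition at level $\alpha r$ implies Definition~\ref{def:sm}, so our lower bounds apply to it for every fixed $r$. The two coincide when $r$ is the diameter of $\X$, and then imply ordinary $\alpha r$-differential privacy. The smooth analogue of their Kullback--Leibler privacy is the following.

\begin{definition}\label{def:kl}
A channel is \emph{$\alpha$-smoothly KL private} if $\KL(Q(\cdot\mid x)\,\|\,Q(\cdot\mid x'))\le\frac12\alpha^2\rho(x,x')^2$ for all $x,x'$.
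\end{definition}

A log-likelihood ratio bounded in absolute value by $t$ gives divergence at most $t^2/2$~\cite{BS}, so Definition~\ref{def:sm} implies Definition~\ref{def:kl}. If a real statistic is $L$-Lipschitz for $\rho$, then adding $(L/\alpha)W$ to it satisfies Definition~\ref{def:sm} when $W$ is standard Laplace, and Definition~\ref{def:kl} when $W$ is standard normal. We write $\nu=\Var W$, which is $2$ and $1$ in these two cases. Both definitions are preserved by post-processing. By the chain rule, they are also preserved when private channels are applied adaptively to disjoint blocks of the sample.

\subsection{Two consequences of smoothness}

The first consequence is that an estimator can respond quickly to its data only where it is noisy. Both lemmas are proved in Appendix~\ref{app:defs}.

\begin{lemma}\label{lem:slope}
Let $d=1$, and let $Q$ be $\alpha$-smoothly KL private with outputs in an interval of length $D$. Let $m(x)$ and $\sigma(x)$ be the mean and standard deviation of $Q(\cdot\mid x)$. Then $m$ and $\sigma$ are $\alpha D$-Lipschitz for $\rho$, and $|\partial_im(x)|\le\alpha\sigma(x)$ wherever the derivative exists.
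\end{lemma}

The second is a transport version of the contraction inequality in~\cite{BD}, combined with the splitting idea of~\cite{CKMSU}. Let $M_P$ be the law of the output when the sample is i.i.d.\ from $P$.

\begin{lemma}\label{lem:contract}
If $Q$ is $\alpha$-smoothly KL private, then for all distributions $P,P',P''$ on $\X$,
\[
  \|M_P-M_{P'}\|_{\rm TV}\le\tfrac12n\alpha W_1(P',P'')+\sqrt{\tfrac n2\KL(P''\|P)}.
\]
\end{lemma}

\section{Lower bounds on estimation of edges and supports}\label{sec:lower}

For a given model, let $\Msm$ and $\Mkl$ be the minimax risks over channels satisfying Definitions~\ref{def:sm} and~\ref{def:kl}, respectively. The loss is squared error for a real parameter and $|\wh K\triangle K|$ for a set. Since $\Mkl\le\Msm$, it is enough to prove lower bounds for $\Mkl$.

\paragraph{Our approach}
A reduction to testing would lose the constants, so in parametric models we work with the variance of the estimator. It has two parts: the variance of the conditional mean $m$, and the noise $\E\sigma^2$. Let $\psi$ be the H\'ajek projection~\cite{Hajek} of $m$. The first part controls the variance of $\psi$, and by Lemma~\ref{lem:slope} the second controls its Lipschitz constant. We differentiate the estimator rather than the likelihood, so the model need not be regular.

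\subsection{An information inequality}

Let $\xi$ have a density $p$ with support $[0,1]$, meaning that $p$ vanishes outside this interval and gives positive mass to every nondegenerate subinterval. For a nonzero affine function $v$, consider observations distributed as
\begin{equation}\label{eq:model}
  X=\xi+\theta v(\xi),\qquad\theta\in\Theta,
\end{equation}
where $\Theta$ is a nondegenerate compact interval containing $0$. The choice $v\equiv1$ gives a location family, and $v(\xi)=\xi$ gives a scale family. Define
\begin{equation}\label{eq:J}
  J_n=J_n(\alpha)=\sup_\psi
  \frac{(\E[v(\xi)\psi'(\xi)])^2}{\Var\psi(\xi)/n+\Lip(\psi)^2/(n\alpha)^2},
\end{equation}
where $\psi$ ranges over nonconstant Lipschitz functions on $[0,1]$. The ratio $J_n/n$ is positive, finite and nondecreasing in $n$. For a location family its limit is the Fisher information, finite or not, by Huber's variational formula~\cite[Chapter~4]{Huber}.

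\begin{theorem}\label{thm:info}
In the model~\eqref{eq:model}, $\liminf_{n\to\infty}J_n(\alpha)\,\Mkl\ge1$.
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:info}. We now apply the theorem.

\subsubsection{The endpoint of a uniform distribution}

\begin{proposition}\label{prop:uniflow}
For estimating $t\in[0,1]$ from observations uniform on $[0,t]$,
\[
  \liminf_{n\to\infty}\,(n^2\alpha)^{2/3}\,\Mkl\ge(3/4)^{1/3}.
\]
\end{proposition}

\begin{proof}
Take $p\equiv1$, $v(\xi)=\xi$ and $\Theta=[-1,0]$. Normalize $\psi$ to have mean zero and Lipschitz constant one. Integration by parts gives $\E[\xi\psi'(\xi)]=\psi(1)$. Since $\psi$ has a zero, $\Var\psi\ge\int\psi^2|\psi'|\ge|\psi(1)|^3/3$. Therefore
\[
  J_n\le\sup_{s>0}\frac{s^2}{s^3/(3n)+(n\alpha)^{-2}}=(4/3)^{1/3}(n^2\alpha)^{2/3}.\qedhere
\]
\end{proof}

\subsubsection{Location families with jumps or singular edges}

For a density $p$ of bounded variation on $\R$, let $V(p)$ be its total variation and let
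\[
  S(p)=\sum_{t:\,p(t-)\ne p(t+)}\frac{|p(t+)-p(t-)|^{3/2}}{(p(t+)+p(t-))^{1/2}}.
\]
Both quantities count jumps at the ends of the support, and $S(p)\le V(p)$.

\begin{proposition}\label{prop:J}
Let $v\equiv1$.
\begin{enumerate}
\item[(i)] If $p$ has bounded variation, then $J_n\le(4/3)^{1/3}V(p)^{4/3}(n^2\alpha)^{2/3}$ for every $n$, and
\[
  (n^2\alpha)^{-2/3}J_n\to(4/3)^{1/3}S(p)^{4/3}.
\]
\item[(ii)] Let $p(x)=(x(1-x))^{\kappa-1}e^{\lambda(x)}$ with $0<\kappa<2$ and $\lambda$ Lipschitz, and put $c_0=e^{\lambda(0)}+e^{\lambda(1)}$. Then
\[
  J_n\sim\frac{2c_0\,n\,a^{\kappa-2}}{\kappa(2-\kappa)},
  \qquad\text{where}\quad
  a^{\kappa+2}=\frac{\kappa(\kappa+1)^2(\kappa+2)}{2c_0n\alpha^2}.
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:J} for the proof. By part~(i), no density of bounded variation can be located faster than $n^{-2/3}$, and only its jumps contribute at that rate. In part~(ii) the error is at least of order $n^{-2/(2+\kappa)}$, whereas without privacy it is of order $n^{-1/\kappa}$~\cite{IH}.

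\subsection{Lower bounds for sets}

Now let $d\ge2$, and let the observations be uniform on an unknown set $K$. We consider two classes.
\begin{itemize}
\item \emph{Convex supports:} $\X=\B(1/2)$, and $K$ is closed and convex with $\B(1/4)\subset K\subset\X$.
\item \emph{H\"older boundaries:} $\X=[0,1]^d$ and $K=\{(y,z):0\le z\le g(y)\}$, where $g:[0,1]^{d-1}\to[\frac14,\frac34]$ has H\"older norm of order $\gamma\ge1$ at most one.
\end{itemize}
Define
\begin{equation}\label{eq:rates}
  \epsilon_n=
  \begin{cases}
    (n\alpha)^{-\frac2{d+2}}&\text{for convex supports},\\[2pt]
    (n\alpha)^{-\frac\gamma{\gamma+d}}+(n^2\alpha)^{-\frac\gamma{3\gamma+2d-2}}&\text{for H\"older boundaries}.
  \end{cases}
\end{equation}

\begin{proposition}\label{prop:setlow}
For both classes and all $1/n\le\alpha\le1$, we have $\Mkl\gtrsim\epsilon_n$.
\end{proposition}

\begin{proof}
We use Assouad's method with couplings, as in~\cite{ASZ}. Suppose that sets are indexed by $\{0,1\}^N$, and that flipping coordinate $j$ changes membership exactly on a fixed region $D_j$, these regions being disjoint. Suppose also that each flip changes the output law by at most $1/2$ in total variation. The losses on $D_j$ under two sets related by this flip sum to $|D_j|$, so their expectations sum to at least $|D_j|/2$. Hence the risk is at least $\frac14\sum_j|D_j|$.

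For convex supports and small $w$, choose $N\asymp w^{-(d-1)}$ pairs of caps of $\X$. All the caps are disjoint and have height $w^2$, hence volume of order $w^{d+1}$, and each pair has diameter $O(w)$. Remove one cap from each pair. Neighboring distributions are at Wasserstein distance $O(w^{d+2})$. With $w=c(n\alpha)^{-1/(d+2)}$, Lemma~\ref{lem:contract} with $P''=P$ gives the required bound on total variation, and the risk is $\gtrsim w^2$.

For H\"older boundaries, place $N\asymp w^{-(d-1)}$ disjoint cubes of side $w$ in the base. Starting from $g\equiv1/2$, add on each cube either nothing or a rescaled copy of a fixed smooth bump with mean zero, of height $h=c'w^\gamma$. For small $c'$ these functions belong to the class, and $\sum_j|D_j|\asymp h$. Let $P$ and $P'$ be neighbors, with the extra bump in $P'$. Moving mass along the boundary shows that
\begin{equation}\label{eq:lateral}
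  \|M_P-M_{P'}\|_{\rm TV}\lesssim n\alpha hw^d.
\end{equation}
We can also move mass perpendicular to it. Put $\ell=\sqrt{h/\alpha}\ge2h$ and $\tau=n\alpha^{1/2}h^{3/2}w^{d-1}$. If $\ell\le1/2$, map each vertical segment $[\frac12-\ell,g(y)]$ over the cube affinely onto $[\frac12-\ell,\frac12]$, and let $P''$ be the image of $P'$. A mass $O(\ell w^{d-1})$ moves by at most $h$, and $dP''/dP=1+O(h/\ell)$ on the affected region. Lemma~\ref{lem:contract} gives
\begin{equation}\label{eq:normal}
  \|M_P-M_{P'}\|_{\rm TV}\lesssim n\alpha h\ell w^{d-1}+\sqrt{nh^2w^{d-1}/\ell}=\tau+\sqrt\tau.
\end{equation}
If $\ell>1/2$, the bound $O(\tau)$ already follows from~\eqref{eq:lateral}. For $w=c\epsilon_n^{1/\gamma}$ with $c$ small, one of the two bounds is at most $1/2$.
\end{proof}

\section{Matching upper bounds}\label{sec:upper}

\paragraph{A mechanism for the uniform endpoint}
The sample maximum depends too strongly on one observation. We replace it by the average of the largest $k$, with $k$ of order $n^{2/3}$.

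\begin{proposition}\label{prop:unifup}
In the setting of Proposition~\ref{prop:uniflow},
\[
  \Mkl\sim(3/4)^{1/3}(n^2\alpha)^{-2/3}
  \qquad\text{and}\qquad
  \Msm\le\big((3/2)^{1/3}+o(1)\big)(n^2\alpha)^{-2/3}.
\]
\end{proposition}

\begin{proof}
Let $A_k$ be the average of the $k$ largest observations. It is a maximum of averages, so it is $(1/k)$-Lipschitz for $\rho$. Its mean is $c_kt$, where $c_k=1-\frac{k+1}{2(n+1)}$. The $i$th and $j$th largest observations have covariance at most $\min\{i,j\}/n^2$. Thus $c_k^{-1}(A_k+W/(k\alpha))$ is private and unbiased, with variance at most
\[
  c_k^{-2}\left[\frac{(k+1)(2k+1)}{6kn^2}+\frac\nu{k^2\alpha^2}\right].
\]
For $k\sim(6\nu n^2/\alpha^2)^{1/3}$ this is asymptotic to $(3\nu/4)^{1/3}(n^2\alpha)^{-2/3}$.
\end{proof}

\paragraph{A mechanism for location families}
In general we take a near maximizer $\psi$ of~\eqref{eq:J} and run a fixed number of noisy Newton steps on the estimating equation $\sum_i\psi(X_i-\theta)=0$. This requires some control of the modulus $\omega(t)=\sup_{|u|\le t}\int|p(x+u)-p(x)|\,dx$.

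\begin{theorem}\label{thm:attain}
Let $v\equiv1$, and suppose that for some $0<\beta\le1/2$,
\begin{equation}\label{eq:H}
  \sqrt n\,\omega(n^{-1/2})=O\big((J_n/n)^{1/2-\beta}\big).
\end{equation}
Then
\[
  \Mkl\sim\frac1{J_n(\alpha)}
  \qquad\text{and}\qquad
  \frac{1-o(1)}{J_n(\alpha)}\le\Msm\le\frac{1+o(1)}{J_n(\alpha/\sqrt2)}\le\frac{2+o(1)}{J_n(\alpha)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:attain}. Condition~\eqref{eq:H} holds for every density of bounded variation, since then $\omega(t)\le V(p)t$. For all such densities, therefore,
\[
  (n^2\alpha)^{2/3}\,\Mkl\to(3/4)^{1/3}S(p)^{-4/3},
\]
the limit being infinite if $p$ is continuous. The condition also holds for the unbounded densities in Proposition~\ref{prop:J}(ii), those with $\kappa<1$. There $\omega(t)=O(t^\kappa)$, while $J_n/n$ grows like $n^{(2-\kappa)/(2+\kappa)}$ and $\frac{2-\kappa}{2+\kappa}>1-\kappa$. Finally, if the Fisher information $I$ is finite, both risks are asymptotic to $1/(nI)$. Smooth privacy is thus free in regular location families, even at the level of constants.

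\paragraph{Mechanisms for sets}
For a convex support, we release a noisy Gaussian kernel density estimate and report the set where it exceeds half its value at the origin. With bandwidth $w$, this recovers the support to within volume $O(w^2)$. Blurring and thresholding at one half is the step used by Merriman, Bence and Osher~\cite{MBO} to approximate curvature flow; we bound its effect uniformly over convex sets by Ehrhard's inequality. For a H\"older boundary, we first find the boundary roughly and then count observations in a thin layer around it. Appendix~\ref{app:sets} gives the details.

\begin{theorem}\label{thm:sets}
For both classes of sets and all $1/n\le\alpha\le1$, we have $\Mkl\asymp\Msm\asymp\epsilon_n$, with $\epsilon_n$ as in~\eqref{eq:rates}.
\end{theorem}

For fixed $\alpha$, the first term of the H\"older rate dominates when $\gamma<2$ and the second when $\gamma>2$. As $\gamma\to\infty$, the second tends to the rate $(n^2\alpha)^{-1/3}$ for a single endpoint.

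\paragraph{Comparison with ordinary differential privacy}
A standard application of the exponential mechanism~\cite{McT}, given in Appendix~\ref{app:dp}, confirms that these losses are caused by smoothness.

\begin{proposition}\label{prop:dp}
For $1/n\le\alpha\le1$, ordinary $\alpha$-differentially private estimators attain the rates in the corresponding column of Table~\ref{tab}.
\end{proposition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c||c|c|c|}
\hline
Support & No privacy & $\alpha$-differential & $\alpha$-smooth (either form)\\ \hline\hline
Interval $[0,t]$ & $n^{-1}$ & $(n\alpha)^{-1}$ & $(n^2\alpha)^{-1/3}$\\ \hline
Convex & $n^{-\frac2{d+1}}$ & $(n\alpha)^{-\frac2{d+1}}$ & $(n\alpha)^{-\frac2{d+2}}$\\ \hline
H\"older & $n^{-\frac\gamma{\gamma+d-1}}$ & $(n\alpha)^{-\frac\gamma{\gamma+d-1}}$ & $(n\alpha)^{-\frac\gamma{\gamma+d}}+(n^2\alpha)^{-\frac\gamma{3\gamma+2d-2}}$\\ \hline
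\end{tabular}
\caption{Rates for estimating the support of a uniform distribution. The first row is root mean squared error, for fixed $\alpha$; the others are expected volume of the symmetric difference. The non-private rates are classical~\cite{IH,KT,MT}.}
\label{tab}
\end{table}

\section{Summary and open questions}\label{sec:summary}

Smooth and ordinary differential privacy have the same rates for means but different rates for supports. At a fixed privacy level, the ordinary definition preserves each rate in Table~\ref{tab} and the smooth definition changes each exponent. In location families, the quantity $J_n$ measures the loss.

Three questions remain. First, for the uniform endpoint under pure smooth privacy, we have only placed the constant between $(3/4)^{1/3}$ and $(3/2)^{1/3}$. The gap comes from the variance of the Laplace distribution being twice its inverse Fisher information. Second, Theorem~\ref{thm:info} holds for every density supported on an interval, but Theorem~\ref{thm:attain} needs~\eqref{eq:H}. A characterization without that condition would have to account for densities that oscillate at very fine scales. Third, we have not tracked the dependence of the constants in Theorem~\ref{thm:sets} on the dimension.

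\appendix

\section{Proofs related to the definitions}\label{app:defs}

By Pinsker's inequality, Definition~\ref{def:kl} implies
\begin{equation}\label{eq:tv}
  \|Q(\cdot\mid x)-Q(\cdot\mid x')\|_{\rm TV}\le\alpha\rho(x,x')/2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
The Lipschitz bound on $m$ follows from~\eqref{eq:tv}. Let $q,q'$ be densities of the outputs at $x,x'$ with respect to a common measure, and let $H=\|\sqrt q-\sqrt{q'}\|_2$. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ bounds $4H^2$ by the sum of the two divergences. Hence $H\le\alpha\rho(x,x')/2$.

For $c$ in the output interval, the norms $\|(z-c)\sqrt q\|_2$ and $\|(z-c)\sqrt{q'}\|_2$ differ by at most $DH$. Minimizing over $c$ proves the claim for $\sigma$. Taking $c=m(x)$ gives
\[
  |m(x')-m(x)|=\left|\int(z-c)\big(\sqrt{q'}+\sqrt q\big)\big(\sqrt{q'}-\sqrt q\big)\right|\le(2\sigma(x)+DH)H.
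\]
Divide by $\rho(x,x')$ and let $x'\to x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Couple samples from $P'$ and $P''$ optimally, coordinate by coordinate. Averaging~\eqref{eq:tv} bounds $\|M_{P'}-M_{P''}\|_{\rm TV}$ by the first term. Data processing and Pinsker's inequality bound $\|M_{P''}-M_P\|_{\rm TV}$ by the second.
\end{proof}

\section{Proofs of the information bounds}

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

Fix $A>0$. Since $J_n\to\infty$, for large $n$ there is an interval $\Theta_n\subset\Theta$ that contains $0$ and has length $D=A/\sqrt{J_n}$. Projecting an estimator $\wh\theta$ onto $\Theta_n$ preserves privacy and does not increase its risk there, so we may apply Lemma~\ref{lem:slope}. All error terms below are uniform over $\theta\in\Theta_n$ and over the channel.

Fix $\theta$, let $X_i=\xi_i+\theta v(\xi_i)$, and put $c_\theta=1+\theta v'=1+o(1)$. Define
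\[
  b(\theta)=\E m(X),\qquad
  \psi(t)=\sum_{i=1}^n\E[m(X)\mid\xi_i=t],\qquad
  \tau(t)=\frac1n\sum_{i=1}^n\E[\sigma(X)\mid\xi_i=t],
\]
where conditioning means integrating out the other coordinates. The function $m$ is Lipschitz, hence differentiable almost everywhere, and $X$ has a density. Thus $b$ is Lipschitz, and dominated convergence and Lemma~\ref{lem:slope} give
\begin{equation}\label{eq:three}
  b'(\theta)=c_\theta^{-1}\E[v(\xi)\psi'(\xi)],
  \qquad
  \Lip(\psi)\le c_\theta\,n\alpha\sup_t\tau(t).
\end{equation}
The centered variables $\E[m\mid\xi_i]-\E m$ are projections of $m$ onto orthogonal subspaces. Therefore
\begin{equation}\label{eq:hajek}
  \frac1n\Var\psi(\xi)\le\sum_{i=1}^n\Var\E[m\mid\xi_i]\le\Var m(X).
\end{equation}

The same argument applied to $\sigma$ shows that $\tau/D$ has variance at most $1/n$. It is also $2\alpha$-Lipschitz for large $n$. If it exceeds its mean by $\eta$ at some point, then it exceeds its mean by $\eta/2$ within distance $\eta/(4\alpha)$ of that point. Because $p$ has support $[0,1]$, such neighborhoods have mass bounded below uniformly in their center. For fixed $\eta$ and large $n$ this contradicts the variance bound. Hence $\sup\tau\le\E\sigma(X)+o(D)$.

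Now use $\psi$ in the definition~\eqref{eq:J}. Since $\Var\wh\theta=\Var m+\E\sigma^2\le D^2$, the bounds~\eqref{eq:three} and~\eqref{eq:hajek} give
\begin{equation}\label{eq:CR}
  b'(\theta)^2/J_n\le\Var_\theta\wh\theta+o(D^2).
\end{equation}

We remove the bias as in the van Trees inequality~\cite{GL}. Let $\mu$ be the squared-cosine density on $\Theta_n$, which vanishes at the endpoints and has $\int\mu'^2/\mu=4\pi^2/D^2$. Integration by parts gives $1=\int b'\mu+\int(b-\theta)\mu'$. By Cauchy--Schwarz and~\eqref{eq:CR},
\[
  1\le\Big(J_n+\frac{4\pi^2}{D^2}\Big)\int\Big[\frac{b'^2}{J_n}+(b-\theta)^2\Big]\mu
  \le\Big(1+\frac{4\pi^2}{A^2}\Big)\Big(J_n\sup_{\theta\in\Theta_n}\E_\theta(\wh\theta-\theta)^2+o(1)\Big).
\]
Let $n\to\infty$ and then $A\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:J}}\label{app:J}

\subsubsection{Densities of bounded variation}

Let $G(\epsilon)=\sup\{\int\psi'p:\Lip(\psi)\le1,\ \int\psi^2p\le\epsilon^3\}$. Centering and normalizing $\psi$ in~\eqref{eq:J} gives
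\[
  J_n=(n^2\alpha)^{2/3}\sup_{s>0}\frac{s^2}{1+s^3}\Big(\frac{G(\epsilon)}\epsilon\Big)^2,
  \qquad\epsilon=s(n\alpha^2)^{-1/3}.
\]
The function $s^2/(1+s^3)$ has maximum $2^{2/3}/3$ and tends to zero at infinity. It therefore suffices to show that
\begin{equation}\label{eq:G}
  G(\epsilon)\le(3V(p)^2)^{1/3}\epsilon\quad\text{for all }\epsilon,
  \qquad
  \lim_{\epsilon\to0}G(\epsilon)/\epsilon=(3S(p)^2)^{1/3}.
\end{equation}

Let $\psi$ be admissible in the definition of $G(\epsilon)$. On any interval,
\[
  \int_a^b\psi^2\ge\int_a^b\psi^2|\psi'|\ge\frac{|\psi(b)^3-\psi(a)^3|}3\ge\frac{|\psi(b)-\psi(a)|^3}{12}.
\]
By the coarea formula, for almost every $u>0$ the set $\{p>u\}$ is, up to a null set, a union of $N(u)$ disjoint intervals, where $\int_0^\infty N(u)\,du=V(p)/2$. Sum over these intervals, integrate in $u$, and apply H\"older's inequality. This gives $\int\psi'p\le(V(p)/2)^{2/3}(12\epsilon^3)^{1/3}$, the first claim in~\eqref{eq:G}.

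At a jump $t_j$, write $\Delta_j=p(t_j+)-p(t_j-)$ and $\Sigma_j=p(t_j+)+p(t_j-)$. Take finitely many jumps, contributing $S'$ to $S(p)$, and let
\[
  \psi(x)=-\sum_j\operatorname{sign}(\Delta_j)\Big(s\sqrt{|\Delta_j|/\Sigma_j}-|x-t_j|\Big)_+ .
\]
As $s\to0$, we have $\int\psi'p\sim sS'$ and $\int\psi^2p\sim s^3S'/3$. This proves the lower bound on the limit.

For the upper bound, fix $\eta>0$ and write $p=\min\{p,\eta\}+q$. By the argument for the first claim, the first summand contributes at most $(3V(\min\{p,\eta\})^2)^{1/3}\epsilon$. The coefficient tends to zero with $\eta$, again by the coarea formula. The second summand contributes $-\int\psi\,dq$, and $dq$ is supported on the closed set $F=\{t:\max\{p(t-),p(t+)\}\ge\eta\}$.

Partition $[0,1]$ into finitely many intervals on whose interiors $p$ oscillates by at most $\eta/2$. This shows that, for some $r>0$, every $t\in F$ is an endpoint of an interval of length $r$ on which $p\ge\eta/2$. On that interval $\int\psi^2p\ge\frac\eta6\min\{|\psi(t)|,r\}^3$. For small $\epsilon$ it follows that $|\psi|\le C_\eta\epsilon$ on $F$, where $C_\eta=(6/\eta)^{1/3}$. Similarly, $\{t\in F:|\psi(t)|>\eta\epsilon\}$ contains at most $6/\eta^4$ points that are $2\eta\epsilon$-separated, so it is covered by that many intervals of length $4\eta\epsilon$. The nonatomic part of $dq$ thus contributes at most $\eta V(p)\epsilon+o(\epsilon)$.

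Choose finitely many atoms of $dq$ so that the others have total mass at most $\eta/C_\eta$; the others then contribute at most $\eta\epsilon$. Disjoint neighborhoods of the chosen atoms give $\sum_j\Sigma_j|\psi(t_j)|^3\le(3+o(1))\epsilon^3$. By H\"older's inequality, their contribution is at most
\[
  \sum_j|\Delta_j||\psi(t_j)|\le S(p)^{2/3}(3+o(1))^{1/3}\epsilon .
\]
Letting $\epsilon\to0$ and then $\eta\to0$ proves~\eqref{eq:G}.\qed

\subsubsection{Singular edges}

Let $s(t)=(\kappa+1)t-2\kappa$ for $t\le1$ and $s(t)=(1-\kappa)/t$ for $t\ge1$. This function is continuous and has Lipschitz constant $\kappa+1$. Direct integration gives
\[
  A=\int_0^\infty s^2t^{\kappa-1}dt=\frac4{4-\kappa^2},\qquad
  B=\int_0^1(1-t)^2t^{\kappa-1}dt=\frac2{\kappa(\kappa+1)(\kappa+2)},
\]
\[
  E=\int_0^\infty s't^{\kappa-1}dt=\frac2{\kappa(2-\kappa)}=A+(\kappa+1)B.
\]
The definition of $a$ reads $c_0n\alpha^2a^{\kappa+2}=(\kappa+1)/B$, and $a\to0$.

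For the upper bound, put $r(x)=(1-\min\{x,1-x\}/a)_+^2$ and $g=(1-r)p$. The function $g$ is absolutely continuous and vanishes at $0$ and $1$. For every Lipschitz $\psi$,
\[
  \int\psi'p=-\int(\psi-\E\psi)g'+\int\psi'rp .
\]
Cauchy--Schwarz therefore gives $J_n\le n\int g'^2/p+n^2\alpha^2(\int rp)^2$. On $(0,\frac12]$ we have $-g'/p=a^{-1}s(x/a)+O(1)$, and the other edge is symmetric. Rescaling and dominated convergence give $\int g'^2/p\sim c_0a^{\kappa-2}A$ and $\int rp\sim c_0a^\kappa B$. Hence $J_n\le(1+o(1))c_0na^{\kappa-2}E$.

For the lower bound, take $\psi(x)=s(x/a)-s((1-x)/a)$. Each summand and its derivative are $O(a)$ on the half of the interval away from its own edge. Thus
\[
  \E\psi'\sim c_0a^{\kappa-1}E,\qquad\E\psi^2\sim c_0a^\kappa A,\qquad\Lip(\psi)\sim(\kappa+1)/a .
\]
The denominator in~\eqref{eq:J} is at most $(1+o(1))c_0a^\kappa E/n$, which gives the matching bound.\qed

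\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:attain}}\label{app:attain}

The lower bounds come from Theorem~\ref{thm:info}, and $J_n(\alpha/\sqrt2)\ge J_n(\alpha)/2$ by definition. It remains to attain risk $(1+o(1))/J_n(\alpha/\sqrt\nu)$. Put $R=J_n(\alpha)/n$, and suppose first that $R\to\infty$.

Choose $\psi$ with $\E\psi(\xi)=0$ and $\E\psi'(\xi)=1$ whose variance $s^2$ and Lipschitz constant $L$ satisfy
\begin{equation}\label{eq:near}
  \frac{s^2}n+\frac{\nu L^2}{(n\alpha)^2}\le\frac{1+1/n}{J_n(\alpha/\sqrt\nu)}.
\end{equation}
Then $s$ and $L/\sqrt n$ are both $O(R^{-1/2})$. Extend $\psi$ to $\R$ by its values at the endpoints.

Let $N=\lceil1/(2\beta)\rceil$ and fix a small $\eta>0$. Split the sample into blocks $B_0,\dots,B_N$ of size $\lfloor\eta n\rfloor$ and a last block $B_{N+1}$ holding the remaining $n'$ observations. With independent noise variables $W_k$, set
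\[
  \theta_0=\frac1{|B_0|}\Big(\sum_{i\in B_0}(X_i-\E\xi)+\frac{W_0}\alpha\Big),
  \qquad
  \theta_{k}=\theta_{k-1}+\frac1{|B_k|}\Big(\sum_{i\in B_k}\psi(X_i-\theta_{k-1})+\frac{LW_k}\alpha\Big).
\]
Each step is private in its own block given the earlier steps, so $\theta_{N+1}$ is private.

Condition on $u=\theta-\theta_k$, and write $U_k=\sqrt n|u|$. The bias of the next step has absolute value
\begin{equation}\label{eq:bias}
  |\E\psi(\xi+u)-u|=\Big|\int_0^u\big(\E\psi'(\xi+t)-\E\psi'(\xi)\big)dt\Big|\le L|u|\,\omega(|u|).
\end{equation}
Subadditivity gives $\omega(|u|)\le(1+U_k)\omega(n^{-1/2})$. By~\eqref{eq:H}, the bias multiplied by $\sqrt n$ is therefore $O(R^{-\beta})U_k(1+U_k)$.

The summands $\psi(\xi_i+u)$ have standard deviation at most $s+L|u|$ and range at most $L$. By Bernstein's inequality, for each fixed $r$ the centered part of the step, including the noise and multiplied by $\sqrt n$, has conditional $L_r$ norm $O(R^{-1/2})(1+U_k)$. All moments of $U_0$ are bounded. Induction with Cauchy--Schwarz now gives, for every $r$,
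\[
  \|U_k\|_r=O(R^{-k\beta}+R^{-1/2}).
\]
In particular $\|U_N\|_r=O(R^{-1/2})$. In the last step the mean squared bias is thus $O(R^{-1-2\beta}/n)$, and $\|Lu\|_2=O(R^{-1})$. By~\eqref{eq:near},
\[
  \E(\theta_{N+1}-\theta)^2\le\frac{\E(s+L|u|)^2}{n'}+\frac{\nu L^2}{(n'\alpha)^2}+o(1/J_n)
  \le\Big(\frac n{n'}\Big)^2\frac{1+o(1)}{J_n(\alpha/\sqrt\nu)},
\]
uniformly in $\theta$. Letting $\eta\to0$ finishes this case.

If $R$ is bounded, then $J_n(\alpha/\sqrt\nu)/n$ increases to $I=\sup_\psi(\E\psi')^2/\Var\psi<\infty$. Use the same estimator with $N=0$ and a fixed normalized $\psi$ satisfying $s^2\le(1+\eta)/I$. Since $\omega$ is bounded and tends to zero at the origin, the bias~\eqref{eq:bias} is $o(n^{-1/2})$ in $L_2$. The risk is $(s^2+o(1))/n'$, and we again let $\eta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:sets}}\label{app:sets}

By Proposition~\ref{prop:setlow}, we need only construct smoothly differentially private estimators. Both use the following way of releasing a kernel estimate. Let $Y_i$ denote the first $d'\le d$ coordinates of $X_i$.

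\begin{lemma}\label{lem:kde}
Let $\varphi$ be a Schwartz function on $\R^{d'}$, let $\chi:\X\to[0,1]$ be $L$-Lipschitz, and let $w>0$. There is an $\alpha$-smoothly differentially private channel that releases the function
\[
  y\mapsto\frac1{nw^{d'}}\sum_{i=1}^n\chi(X_i)\,\varphi\Big(\frac{y-Y_i}w\Big)+\zeta(y),
\]
where $\zeta(y)$ is centered, is independent of the data, and has standard deviation at most $C_\varphi(L+1/w)/(n\alpha w^{d'})$.
\end{lemma}

\begin{proof}
Multiply $u\mapsto\varphi(u-x)$ by a smooth cutoff that equals one on $[0,1]^{d'}$ and is supported in $(-1,2)^{d'}$. Expand the product in a real Fourier series $\sum_{k\in\mathbb Z^{d'}}a_k(x)e_k(u)$ on the larger cube, with $|e_k|\le1$. Put $b_k=(1+\|k\|)^{-d'-1}$. Integration by parts gives
\[
  |a_k(x)|+\|\nabla a_k(x)\|\le Cb_k^2(1+\|x\|)^{-d'-1}.
\]
For $j,k\in\mathbb Z^{d'}$, let $T_{jk}=\sum_i\chi(X_i)a_k(Y_i/w-j)$. The displayed bound implies
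\[
  \sum_{j,k}b_k^{-1}|T_{jk}(x)-T_{jk}(x')|\le C'(L+1/w)\rho(x,x').
\]
Add independent Laplace noise of scale $C'(L+1/w)b_k/\alpha$ to each $T_{jk}$. The privacy inequality holds for events depending on finitely many coordinates, and hence for all events. On the cube $w(j+[0,1)^{d'})$, sum the noisy coefficients against $e_k(y/w-j)/(nw^{d'})$. Since $\sum_kb_k<\infty$, the result has the stated form.
\end{proof}

\subsubsection{Convex supports}

Let $Z$ be standard normal in $\R^d$, and put $u(y)=\mathbb P(y+wZ\in K)$. Define the margin $\mu(y)$ to be $u(y)-\frac12$ on $K$ and $\frac12-u(y)$ outside $K$.

\begin{lemma}\label{lem:margin}
For every convex support $K$, all $w\le c$, and all $0<s\le1/4$, we have $|\{\mu\le s\}|\lesssim w(w+s)$.
\end{lemma}

\begin{proof}
If $y$ is at distance $r>0$ from $K$, a separating half-space gives $u(y)\le\Phi(-r/w)$. Points outside $K$ with margin at most $s$ therefore lie within $Csw$ of $K$. Since $K+\B(r)\subset(1+4r)K$, they have volume $O(sw)$.

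For the points inside, let $K_t=\{u\ge\Phi(t)\}$ and $f(t)=|K_t|^{1/d}$. Ehrhard's inequality~\cite{Ehrhard} states that $A\mapsto\Phi^{-1}(\mathbb P(Z\in A))$ is concave under Minkowski combinations of convex sets. Applied to translates of $K/w$, it shows that $\Phi^{-1}\circ u$ is concave. By the Brunn--Minkowski inequality, the nonincreasing function $f$ is then concave on the interval where $K_t\ne\emptyset$.

We have $(1-4r)K+\B(r)\subset K$ for $r\le1/4$. Together with the half-space bound, this gives $(1-Cw)K\subset K_1\subset K_0\subset K$. Hence $f(0)-f(1)\lesssim w$, and $f$ has a supporting line at zero with slope $-b$, where $0\le b\lesssim w$. By the layer-cake formula and Taylor's theorem,
\[
  |K|=\int u=\E f(Z_1)^d\le\E|f(0)-bZ_1|^d\le|K_0|+Cw^2,
\]
because the linear term has mean zero. Concavity also gives $f(t)\ge f(0)-Ctw$ for $0\le t\le1$, so that $|K\setminus K_t|\lesssim w^2+tw$. Take $t=4s$ and note that $\Phi(4s)>\frac12+s$.
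\end{proof}

Set $w=c(n\alpha)^{-1/(d+2)}$. Apply Lemma~\ref{lem:kde} with $d'=d$, $\chi\equiv1$ and the standard Gaussian kernel, and call the output $\wh f$. Its mean is $u/|K|$, and its pointwise variance is
\[
  \lesssim\frac1{nw^d}+\frac1{(n\alpha w^{d+1})^2}\lesssim w^2 .
\]
Report $\wh K=\{y\in\X:\wh f(y)\ge\wh f(0)/2\}$. Since $u(0)=1-O(w^2)$, the variable $|K|(\wh f(y)-\wh f(0)/2)$ differs from $u(y)-\frac12$ by $O(w)$ in $L_2$. By Chebyshev's inequality, a point with margin $\mu>0$ is misclassified with probability $O(w^2/\mu^2)$. Points with margin above $1/8$ contribute $O(w^2)$ to the risk. Grouping the other points dyadically and applying Lemma~\ref{lem:margin},
\[
  \E|\wh K\triangle K|\lesssim w^2+\sum_{l\ge0}4^{-l}\cdot2^lw^2\lesssim w^2\asymp\epsilon_n .
\]

\subsubsection{H\"older boundaries}

We may assume $n\ge3$. Put $d'=d-1$, $h=\epsilon_n\le2$, $w=h^{1/\gamma}/4$ and $\ell=\min\{\sqrt{h/\alpha},1/8\}$. The definition of $\epsilon_n$ gives $n\alpha hw^d\gtrsim1$ and $n\alpha^{1/2}h^{3/2}w^{d'}\gtrsim1$. Consequently,
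\begin{equation}\label{eq:scales}
  \ell\gtrsim\sqrt h,\qquad
  \frac1{nw^{d'}}\lesssim h^{3/2},\qquad
  \frac\ell{nw^{d'}}\lesssim h^2,\qquad
  \frac{1/\ell+1/w}{n\alpha w^{d'}}\lesssim h .
\end{equation}

Choose a smooth kernel supported in $[0,1]^{d'}$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. At each point $y$ of the base, use one of its $2^{d'}$ reflections whose window at bandwidth $w$ stays inside the base. The resulting smoothing operator $\T$ fixes constants, is bounded on $L_1$, and satisfies $\|\T g-g\|_\infty\lesssim h$.

For an $L$-Lipschitz weight $\chi$, let $F_\chi(y)=\int_0^{g(y)}\chi(y,z)\,dz$. Apply Lemma~\ref{lem:kde} to each reflection at level $\alpha/2^{d'}$, using a third of the sample. This gives a private estimate $\wh F_\chi$ with mean $\T F_\chi/|K|$ and
\begin{equation}\label{eq:varF}
  \int\Var\wh F_\chi(y)\,dy\lesssim\frac{\|F_\chi\|_1}{nw^{d'}}+\Big(\frac{L+1/w}{n\alpha w^{d'}}\Big)^2 .
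\end{equation}

We use the first third of the sample to estimate $|K|$. The Lipschitz function $(\frac14-z)_+$ has mean $1/(32|K|)$. Adding Laplace noise to its average, clipping and inverting gives $\wh V\in[\frac14,\frac34]$ with root mean squared error $\lesssim n^{-1/2}+(n\alpha)^{-1}$.

On the second third we take $\chi\equiv1$, so that $F_\chi=g$. Let $\tilde g$ be the element of a finite $h$-net of the H\"older class that is nearest to $\wh V\wh F_1$ in $L_2$. By~\eqref{eq:scales} and~\eqref{eq:varF}, $\E\|\tilde g-g\|_2^2\lesssim h^{3/2}$.

On the last third, let $\chi(y,z)$ be zero for $z\le\tilde g(y)-2\ell$, one for $z\ge\tilde g(y)-\ell$, and linear in between. Because $\gamma\ge1$, this weight has Lipschitz constant $O(1/\ell)$ for every possible $\tilde g$. We have
\[
  F_\chi=g-\tilde g+\tfrac32\ell+\Delta,\qquad|\Delta|\le(g-\tilde g)^2/\ell,
\]
since $\Delta=0$ where $g\ge\tilde g-\ell$ and $0\le\Delta\le\tilde g-g$ elsewhere. Also $0\le F_\chi\le2\ell+|g-\tilde g|$, so $\E\|F_\chi\|_1^2\lesssim\ell^2$. Report the region of $\X$ under $\wh g=\wh V\wh F_\chi+\T\tilde g-\frac32\ell$. Its loss is at most $\|\wh g-g\|_1$, and
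\[
  \wh g-g=\wh V\Big(\wh F_\chi-\frac{\T F_\chi}{|K|}\Big)+\Big(\frac{\wh V}{|K|}-1\Big)\T F_\chi+\T\Delta+(\T g-g).
\]
Up to constants, the expected $L_1$ norms of the four terms are at most
\[
  \sqrt{\ell/(nw^{d'})}+h,\qquad\big(n^{-1/2}+(n\alpha)^{-1}\big)\ell,\qquad h^{3/2}/\ell,\qquad h .
\]
Each is $O(h)$ by~\eqref{eq:scales}. The three stages use disjoint blocks, so the estimator is private.\qed

\subsection{Proof of Proposition~\ref{prop:dp}}\label{app:dp}

For a candidate set $L$, let $N(L)$ count the observations outside $L$, and put $\lambda=n\alpha/(8|\X|)$. Choose $L$ with probability proportional to $\exp(-\alpha N(L)/2-\lambda|L|)$. This is $\alpha$-differentially private, since one observation changes $N(L)$ by at most one. Multiply all weights by $e^{\lambda|K|}$ and call them $\pi(L)$. Since $1-e^{-\alpha/2}\ge\alpha/4$, we have $\E e^{-\alpha N(L)/2}\le e^{-2\lambda|K\setminus L|}$. Therefore
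\[
  \E\pi(L)\le e^{-\lambda|K\triangle L|},
  \qquad\text{and}\qquad
  \pi(L)=e^{-\lambda|L\setminus K|}\ \text{ almost surely if }L\supset K .
\]

For the endpoint, take $L=[0,z]$ with Lebesgue measure on $z\ge0$. The normalizing constant is at least $1/\lambda$, so the mean squared error is at most $\lambda\int u^2e^{-\lambda|u|}du=4/\lambda^2$.

For the two classes of sets, there is a family of $\exp(C\epsilon^{-(d-1)/\gamma})$ candidates such that each $K$ is contained in a candidate with excess volume at most $\epsilon$. This is the entropy bound of Kolmogorov and Tikhomirov~\cite{KoT} for H\"older boundaries and, with $\gamma=2$, of Bronshtein~\cite{Bron} for convex sets. The loss exceeds $t\epsilon$ with probability at most $\exp(C\epsilon^{-(d-1)/\gamma}-\lambda\epsilon(t-1))$. Take $\epsilon=(n\alpha)^{-\gamma/(\gamma+d-1)}$ and integrate over $t$.\qed

\end{document}
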